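# Estimating the Adversarial Fraction from Fewer Comparisons than Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many random pairwise comparisons are needed to learn the fraction of adversarial annotators in a Bradley–Terry–Luce model with $n$ unknown scores. Let $\eta$ be the faithful fraction. When each selected pair is compared once, the minimax sample size for estimating $2\eta-1$ to relative error $\varepsilon$ is of order $(2\eta-1)^{-2}(n^{5/6}\varepsilon^{-1/3}+\varepsilon^{-2})$. Thus $\eta$ can be learned while almost no item has been compared and the comparison graph has no cycle. When each selected pair is compared $L$ times, the worst-case exponent of $n$ is $4/5$ for $L=2$, $3/4$ for $L=3$, and $2/3$ for every fixed $L\ge4$. If $L$ may be tuned to the accuracy, the exponent is $1/2$.

## I. Introduction

Crowdsourced rankings are built from the answers of annotators who may not be trustworthy. Suh, Tan and Zhao [1], following Chen *et al.* [2], studied a simple model of this situation. With probability $\eta$ a comparison follows the Bradley–Terry–Luce (BTL) law, and otherwise it follows the reversed law. For known $\eta$, they showed that finding the top $K$ of $n$ items takes on the order of $n\log n/((2\eta-1)^2\Delta_K^2)$ comparisons, where $\Delta_K$ is the score gap at rank $K$.

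In [1], $\eta$ is estimated only as a step toward ranking, on a comparison graph that is already connected. But $\eta$ sets the cost of ranking, so one would like to know it earlier. This suggests a different question: *as random comparisons accumulate, when does $\eta$ first become visible?*

One might expect that the graph must at least contain cycles. On a fixed forest, the win probabilities of the adversarial model are also those of a faithful model, whose scores are found by solving along the edges. We show that cycles are not needed, and we determine how much data is.

### A. Main contributions

Our first contribution is the minimax sample size, up to constants, when each selected pair is compared once. It is sharp simultaneously in $n$, in the accuracy and in $2\eta-1$. Its dependence on $n$ is $n^{5/6}$.

Our second contribution concerns $L$ comparisons per selected pair. At a small constant accuracy, and in the worst case over the range of the scores, the sample sizes are as follows.

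| $L$ | $1$ | $2$ | $3$ | fixed, $\ge4$ | tuned to the accuracy |
|---|---|---|---|---|---|
| comparisons | $n^{5/6}$ | $n^{4/5}$ | $n^{3/4}$ | $n^{2/3}$ | $n^{1/2}$ |

The estimators use a relation among the win probabilities around a four-cycle. No term of this relation contains all four edges, so each term can be estimated on a tree. The converses show that smaller trees satisfy no relation that would reveal $\eta$.

### B. Related work

The closest result is [1, Lemma 5], which is based on the tensor method of Jain and Oh [3]. In our terms it asks for on the order of $(2\eta-1)^{-2}\varepsilon^{-2}n\log^2n$ comparisons. Jerdee and Newman [4] fit the same likelihood under a Gaussian prior on the log-scores, and call $2(1-\eta)$ the "luck". Makur and Singh [5] study minimax testing of the BTL model on connected graphs. Diel *et al.* [6] learn the score distribution from a few games per player when the link function is known. We know of no earlier guarantee for $\eta$ from $o(n)$ random comparisons.

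Several of our tools have precedents. Kong and Valiant [7] estimate the noise level of a linear model from a sublinear sample. Acyclic subgraph counts serve as moments in Bickel *et al.* [8], and Liu *et al.* [9] ask which trees identify a functional of a block model with a known kernel. Moment conditions that eliminate individual effects are the subject of functional differencing [10].

Our converses match subgraph statistics, as in Klusowski and Wu [11]. They also use the disjoint-union argument of Erdős, Lovász and Spencer [12] and the erasure comparison of Polyanskiy and Wu [13]. One step in Appendix C was suggested by Brion and Vergne's description of rational functions with poles on hyperplanes [14].

### C. Notations

We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if also $g\lesssim f$. Each theorem states what its constants depend on. Relative entropy is denoted by $\mathsf{KL}$.

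## II. Problem Setup

*Preference scores:* The scores $w_1,\dots,w_n$ are fixed and unknown. They lie in $I=[w_{\min},w_{\max}]\subset(0,\infty)$, and $\mu_w$ is their empirical distribution. Put
$$t(x,y)=\frac{x-y}{x+y},\qquad \rho=t(w_{\max},w_{\min})<1 .$$
For a distribution $\mu$ on $I$, let $x_1,x_2,\dots$ be i.i.d. from $\mu$, and write $t_{ij}=t(x_i,x_j)$. Define
$$V(\mu)=\mathbb E\,(t_{12}t_{23}t_{13})^2 .$$

The quantity $V(\mu)$ vanishes exactly when $\mu$ is supported on at most two points $x,y$. In that case the data determine only $(2\eta-1)t(x,y)$. We therefore fix $0<\kappa<\max_\mu V(\mu)$ and assume that $w\in\Omega=\{w\in I^n:V(\mu_w)\ge\kappa\}$.

*Comparison graph:* The graph $\mathcal G=([n],\mathcal E)$ is drawn from the Erdős–Rényi model $\mathcal G_{n,p}$. We place no lower bound on $p$.

*Pairwise comparisons:* Each edge is compared $L$ times, independently. The outcome $X_{ij}^{(\ell)}=-X_{ji}^{(\ell)}\in\{\pm1\}$ equals $1$ with probability $(\eta w_i+(1-\eta)w_j)/(w_i+w_j)$. Hence
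$$\mathbb E X_{ij}^{(\ell)}=\gamma\, t(w_i,w_j),\qquad \gamma:=2\eta-1 .$$
The expected sample size is $N=\binom n2pL$.

*Performance metric:* Let $0<\gamma_0\le1/2$. The pair $(p,L)$ is *$\varepsilon$-admissible* if some estimator satisfies
$$\Pr\big[\,|\hat\gamma/\gamma-1|>\varepsilon\,\big]\le1/4\qquad\text{for all } w\in\Omega,\ \gamma\in[\gamma_0,1].$$

## III. Main Results

Define
$$\mathsf r_k=n^{1-1/k}\varepsilon^{-2/k}+\varepsilon^{-2}.$$
Each theorem holds for $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$. The positive constants $n_0,\varepsilon_0,c_1,c_2$ depend only on $I$ and $\kappa$, unless stated otherwise.

**Theorem 1 (One comparison per pair).** *The pair $(p,1)$ is $\varepsilon$-admissible if $N\ge c_1\gamma_0^{-2}\mathsf r_6$. Conversely, it is not $\varepsilon$-admissible if $N\le c_2\gamma_0^{-2}\mathsf r_6$.*

*Proof:* See Section IV for achievability and Section V for the converse. ∎

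*Source of the information:* For constant $\gamma_0$ and $\varepsilon$, the graph at the threshold is a forest with high probability. Estimation is possible because the graph is drawn independently of the scores, so its small components are samples from one population.

*Detecting adversaries:* The converse also applies when one hypothesis is $\eta=1$. Hence deciding between $\eta=1$ and $\eta=1-\varepsilon$ takes on the order of $\mathsf r_6$ comparisons.

**Theorem 2 (A fixed number of repetitions).** *Let $L\ge2$ and $k=\max\{7-L,3\}$. The constants may also depend on $L$ and $\gamma_0$.*

1. *The pair $(p,L)$ is $\varepsilon$-admissible if $N\ge c_1\mathsf r_k$.*
2. *It is not $\varepsilon$-admissible if $N\le c_2\mathsf r_k$. For $L=2$, this part assumes $w_{\max}/w_{\min}>25$ and $\kappa\le0.009$.*
3. *There is an absolute constant $r_0>1$ such that, if $L=2$ and $w_{\max}/w_{\min}\le r_0$, then both bounds hold with $k=4$.*

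*Proof:* See Sections IV and V. ∎

Part 3 shows that for $L=2$ the exponent really depends on the range of the scores. For every other $L$ it does not.

**Theorem 3 (Unrestricted repetitions).** *Suppose that $\kappa$ is small enough in terms of $I$. There are $L$ and $C$, which depend also on $\varepsilon$ and $\gamma_0$, such that $(p,L)$ is $\varepsilon$-admissible whenever $N\ge C\sqrt n$. Conversely, no pair $(p,L)$ with $N\le c_2\sqrt n$ is $\varepsilon$-admissible.*

*Proof:* See Section VI. ∎

Theorems 2 and 3 are compatible because $\varepsilon_0$ in Theorem 2 depends on $L$.

## IV. Algorithm and Achievability Proofs of Theorems 1 and 2

### A. Algorithm Description

From now on, a tree or forest $F$ has oriented edges, and each edge $e$ has a multiplicity $r_e\ge1$. Let $|F|$ be the number of edges and let $\deg F=\sum_er_e$. The *density* of $F$ is
$$t_F(\mu)=\mathbb E\prod_{e=(i,j)\in F}t_{ij}^{r_e}.$$
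If $F$ has $v$ vertices, we estimate $\gamma^{\deg F}t_F(\mu_w)$ by
$$\hat t_F=\frac1{n^vp^{|F|}}\sum_{\phi}\ \prod_{e=(i,j)\in F}\ \prod_{\ell=1}^{r_e}X^{(\ell)}_{\phi(i)\phi(j)}. \tag{1}$$
The sum is over injections $\phi$ of the vertices into $[n]$, and $X^{(\ell)}_{ij}=0$ for pairs outside $\mathcal E$. This requires $r_e\le L$ for all $e$. We extend the hat notation linearly to combinations of densities.

Densities of different degrees are damped by different powers of $\gamma$, so a relation between them can reveal $\gamma$. To find such relations, put
$$(a,b,c,d)=(t_{12},t_{23},t_{34},t_{41}),\qquad e_1=a+b+c+d,\qquad e_3=abc+bcd+cda+dab .$$
The ratios $(1+t_{ij})/(1-t_{ij})=x_i/x_j$ have product $1$ around the cycle. Expanding this identity gives
$$e_1+e_3=0 . \tag{2}$$

Let $m(x)=\mathbb E\,t(x,x_1)$ and $q(x)=\mathbb E\,t(x,x_1)^2$. A subscript $i$ on a function denotes evaluation at $x_i$. In a density, a factor $m_i$ or $q_i$ is a pendant edge at $i$ of multiplicity one or two. Define
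$$Q_1=m_1^2m_2,\qquad Q_2=(c-b)m_1m_2,\qquad Q_3=-(a^2-ac+c^2)m_1 .$$
The monomials divisible by $abcd$ cancel in $e_3(c-b)$ and in $e_3(a^2-ac+c^2)$. For $L\le3$, it follows that
$$D_L=\mathbb E[e_1Q_L]\qquad\text{and}\qquad M_L=\mathbb E[e_3Q_L]$$
are combinations of forest densities with at most $7-L$ edges and multiplicities at most $L$. Their degrees are $4$ and $6$, and $M_L=-D_L$ by (2).

For $L\ge4$, put $Q_4=3\sum a^3-\sum a^2b$. The sums run over the four variables and over the twelve ordered pairs of distinct variables. Define
$$A_2=\mathbb E[e_1^2],\qquad A_4=\mathbb E[e_1Q_4],\qquad A_6=\mathbb E[e_3(Q_4+e_3)] .$$
In $e_3(Q_4+e_3)$, the monomials $a^3bcd$ and $a^2b^2cd$ have coefficients $3-3$ and $-2+2$. So $A_j$ is a combination of forest densities of degree $j$, with at most three edges and multiplicities at most four. By (2), $A_6=A_2-A_4$. Consequently the polynomial
$$\gamma^2A_2\,z^2-\gamma^4A_4\,z-\gamma^6A_6 \tag{3}$$
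has the roots $\gamma^2$ and $\gamma^2(A_4/A_2-1)$.

> **Algorithm 1: Estimating the faithful fraction**
>
> **Input:** the graph, the outcomes and $p$.
>
> **If** $L\le3$, set $\hat z=-\hat M_L/\hat D_L$.
>
> **If** $L\ge4$, let $\hat z$ be the larger root of $\hat A_2z^2-\hat A_4z-\hat A_6$.
>
> **Output** $\hat\gamma=\sqrt{\hat z}$ and $\hat\eta=(1+\hat\gamma)/2$. If $\hat\gamma$ is undefined, set it to $1$.

The algorithm runs in polynomial time and does not use $I$, $\kappa$ or $\gamma_0$.

The case $L=2$ needs two more relations. For $\varphi\in\{m,q\}$, put
$$C_\varphi=\mathbb E[e_1(a-b)\varphi_1],\qquad R_\varphi=\mathbb E[e_3(a-b)\varphi_1]=-C_\varphi . \tag{4}$$
Here $C_\varphi$ involves forests with at most three edges, and $R_\varphi$ involves trees with four edges. All multiplicities are at most two. For part 3 of Theorem 2 we use $\hat z=-\hat R_q/\hat C_q$.

### B. Achievability Proof

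**Lemma 1.** *Let $\lambda=np\gamma^2$, and suppose that $\delta^2:=(n\lambda)^{-1}+(n\lambda^k)^{-1}\le1$. For every fixed forest $F$ with $|F|\le k$,*
$$\mathbb E\big(\hat t_F-\gamma^{\deg F}t_F(\mu_w)\big)^2\lesssim\gamma^{2|F|}\delta^2 .$$

*Proof:* The bias comes from omitting non-injective maps in (1). It is $O(\gamma^{\deg F}/n)$, and $1/n\le\delta$ because $\lambda\le n$.

Two summands of (1) are independent unless their images share an edge. Suppose that the shared edges form a copy of a forest $H$ with no isolated vertices, whose components have $h_1,\dots,h_j$ edges. There are $O(n^{2v-|H|-j})$ such pairs. Each has covariance at most $2p^{2|F|-|H|}\gamma^{2|F|-2|H|}$ in absolute value. Their contribution to the variance is therefore
$$O\Big(\gamma^{2|F|}\prod_{i=1}^j\frac1{n\lambda^{h_i}}\Big).$$
Every factor in the product is at most $\delta^2\le1$, and there are finitely many $H$. ∎

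It remains to show that the relations never degenerate.

**Lemma 2.** *If $V(\mu)>0$, then $D_1,D_2,D_3,A_2>0$ and $A_4<2A_2$. There is an absolute constant $r_0>1$ such that also $C_q<0$ when $w_{\max}/w_{\min}\le r_0$.*

*Proof:* See Appendix A. ∎

Densities are weakly continuous in $\mu$, and $\{\mu:V(\mu)\ge\kappa\}$ is compact. So the inequalities of Lemma 2 hold with a uniform margin on $\Omega$.

If $N\ge c_1\gamma_0^{-2}\mathsf r_k$ with $c_1\ge2$, then $n\lambda\ge c_1\mathsf r_k$, and hence $\delta^2\le2\varepsilon^2/c_1$.

For $L=1$ we have $\deg F=|F|$. By Lemma 1 and Chebyshev's inequality, with probability at least $3/4$,
$$\hat D_1=\gamma^4\big(D_1+O(\delta)\big),\qquad \hat M_1=-\gamma^6\big(D_1+O(\delta)\big).$$
Thus $\hat\gamma=\gamma(1+O(\delta))$, which suffices when $c_1$ is large.

For $L\ge2$, powers of $\gamma_0$ are absorbed in the constants, and the same argument handles the other ratio estimators. For $L\ge4$, Lemma 2 shows that $\gamma^2$ is the larger root of (3) and is uniformly separated from the other root. This root therefore moves by $O(\delta)$ when the coefficients do. ∎

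## V. Converse Proofs of Theorems 1 and 2

The main ingredient says that, on smaller trees, a change of $\gamma$ can be imitated exactly by a change of the score distribution.

**Lemma 3.** *Let $(L,k)$ be $(1,6)$, $(3,4)$, or $(L,3)$ with $L$ arbitrary. Alternatively, let $(L,k)=(2,5)$, $w_{\max}/w_{\min}>25$ and $\kappa\le0.009$. Then there are distributions $\mu_s$, for $s$ near $1$, with the following properties.*

- *They have a common finite support in $I$, and positive weights that are smooth in $s$.*
- *$V(\mu_1)>\kappa$.*
- *For every tree $T$ with fewer than $k$ edges and multiplicities at most $L$,*
$$t_T(\mu_s)=s^{\deg T}\,t_T(\mu_1). \tag{5}$$

*Proof:* See Appendix B. ∎

The case $(3,4)$ includes $(2,4)$, which is needed for part 3 of Theorem 2.

Put $s=1+3\varepsilon$. An estimator with relative error $\varepsilon$ distinguishes $\gamma_0$ from $s\gamma_0$. By Pinsker's inequality, it suffices to find score priors under these two values for which the data laws have small relative entropy and $w\in\Omega$ with probability $1-o(1)$.

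*Fixed scores:* For one fixed $w\in\Omega$, the relative entropy is $O(N\gamma_0^2\varepsilon^2)$, since all means are at most $\rho<1$ in absolute value. This proves the converse when $n\varepsilon^2\le1$, because then $\mathsf r_k\le2\varepsilon^{-2}$. Assume from now on that $n\varepsilon^2>1$.

*Sparse graphs:* For $\gamma\le1/s$, let $P^0_{p,\gamma}$ be the data law with parameter $s\gamma$ and i.i.d. $\mu_1$ scores. Let $P^1_{p,\gamma}$ be the data law with parameter $\gamma$ and i.i.d. $\mu_s$ scores. Under both priors, $w\in\Omega$ with probability $1-o(1)$, uniformly in small $\varepsilon$. We claim that, for $np\le1/6$,
$$\mathsf{KL}(P^0_{p,\gamma}\|P^1_{p,\gamma})\lesssim\varepsilon^2\big(n(np)^k+1\big). \tag{6}$$

Given $\mathcal G$, its components are independent. The law of the signs on a component is determined by the expectations of their products. On a tree with fewer than $k$ edges, these expectations factor over subtrees, and they agree by (5). Such components contribute nothing.

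For any other component, with $j$ vertices, reveal its scores. The chain rule then bounds its contribution by $O(Lj^2\varepsilon^2)$. By Cayley's formula, the expected number of components with $j$ vertices is at most
$$\binom nj j^{j-2}p^{j-1}\le n\,\mathrm e^j(np)^{j-1}j^{-2}.$$
Summing over $j\ge k+1$ gives the first term of (6). Each remaining component contains a cycle of length at most $k$. The expected number of such cycles is at most $\sum_{i\ge3}(np)^i\le1$. This proves (6).

If $N\le c_2\mathsf r_k$, then $np\lesssim c_2(n\varepsilon^2)^{-1/k}\le c_2$. So (6) is small when $c_2$ and $\varepsilon_0$ are small. Taking $\gamma=\gamma_0$ completes the proof of Theorem 2. Taking $s\gamma=1$, and rescaling $\varepsilon$, gives the remark on detecting adversaries.

*Small $\gamma_0$ with $L=1$:* Now $np$ may be large. Put $\beta=2\gamma_0$. The law $P^i_{p,\gamma_0}$ is obtained from $P^i_{p,1/2}$ by multiplying each outcome by an independent sign of mean $\beta$. This binary channel contracts relative entropy by the factor $\beta^2$ [15].

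Following [13], fix the graph, and let $X$ be one original outcome and $Z$ the outputs on all other edges. By the chain rule, the total relative entropy is at most that of $Z$ plus $\beta^2$ times the conditional relative entropy of $X$ given $Z$. This bound is exactly the relative entropy obtained when $X$ is instead revealed with probability $\beta^2$ and erased otherwise. Making this replacement one edge at a time gives
$$\mathsf{KL}(P^0_{p,\gamma_0}\|P^1_{p,\gamma_0})\le\mathsf{KL}(P^0_{p\beta^2,1/2}\|P^1_{p\beta^2,1/2}).$$
By (6), the right side is small when $N\le c_2\gamma_0^{-2}\mathsf r_6$. This completes the proof of Theorem 1. ∎

## VI. Algorithm and Proof of Theorem 3

Here and in Appendix A we use the three-item identity
$$\tau:=t_{12}+t_{23}+t_{31}=t_{12}t_{23}t_{13}. \tag{7}$$

### A. Algorithm and Achievability

We first show that, when $V(\mu)>0$, the law of $(f,f')=(\gamma t_{12},\gamma t_{13})$ determines $\gamma$. The function
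$$\Phi(r)=\mathbb E\,\frac{(f'-f)^2}{1-rff'}$$
is finite and convex on $[0,\gamma^{-2}]$. By (7), $t_{13}-t_{12}=t_{23}(1-t_{12}t_{13})$. Hence
$$\Phi(\gamma^{-2})=\gamma^2\,\mathbb E[t_{23}(t_{13}-t_{12})]=2\,\mathbb E[ff'],\qquad \Phi'(\gamma^{-2})=\gamma^4\,\mathbb E[\tau t_{23}]=\gamma^4V/3>0 .$$
A convex function cannot take the same value at two points where its derivative is positive. So two different values of $\gamma$ cannot give the same law.

The law of $(f,f')$ is determined by the moments $\gamma^{i+j}\mathbb E[t_{12}^it_{13}^j]$. Consider the parameter set $\{(\gamma,\mu):\gamma\in[\gamma_0,1],\ V(\mu)\ge\kappa\}$. The pairs of parameters with $|\gamma-\gamma'|\ge\varepsilon\gamma_0$ form a compact set. So there is an $L$ such that every such pair differs by more than $1/L$ in some moment with $i,j\le L$.

The algorithm estimates these moments by (1) and returns the parameter that fits them best in the maximum norm. Lemma 1 with $k=2$ makes all errors at most $1/(2L)$, with probability $3/4$, once $N\ge C\sqrt n$. On that event $|\hat\gamma-\gamma|<\varepsilon\gamma_0$.

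### B. Converse

We construct $\mu_s$ such that $t_{12}$ under $\mu_s$ is distributed as $s\,t_{12}$ under $\mu_1$.

For small positive $f\in C[0,1]$, let $\nu_f$ have density $f$ on $(0,1]$ and the rest of its mass at $0$. The difference of two independent draws from $\nu_f$ is symmetric. It has an atom at $0$, and on $(0,1]$ it has the density
$$\mathcal A(f)(x)=\Big(1-\int_0^1 f\Big)f(x)+\int_0^{1-x}f(x+y)f(y)\,dy .$$
At $f_1\equiv1/10$, the derivative of $\mathcal A$ on $C[0,1]$ is within $4/10$ of the identity. So $\mathcal A$ is locally invertible there.

Fix $b_1>0$ with $\mathrm e^{2b_1}<w_{\max}/w_{\min}$, and put
$$b_s=\operatorname{artanh}(s\tanh b_1),\qquad \psi_s(x)=b_s^{-1}\operatorname{artanh}\big(s\tanh(b_1x)\big).$$
The map $\psi_s$ is an odd diffeomorphism of $[-1,1]$, and it tends to the identity in $C^1$ as $s\to1$. It therefore carries the density $\mathcal A(f_1)$ to $\mathcal A(f_s)$, for some positive $f_s$ near $f_1$. The atoms at $0$ agree because both laws have total mass one.

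Let $\mu_s$ be the law of $w_{\min}\mathrm e^{2b_s\theta}$ with $\theta\sim\nu_{f_s}$. Since $t(\mathrm e^{2x},\mathrm e^{2y})=\tanh(x-y)$, this distribution has the required property.

Assume $\kappa<V(\mu_1)$, and use the two priors of Section V with these distributions. The data laws agree, for every $L$, whenever $\mathcal G$ is a matching. That fails with probability at most $n^3p^2=O(c_2^2)$, which bounds the total variation distance. ∎

## VII. Conclusion and Further Work

The fraction of adversaries can be learned long before the items can be ranked. The required sample size is set by the smallest trees whose densities determine $\eta$. In the worst case, these trees have six, five, four and three edges for $L=1,2,3$ and $L\ge4$. Three questions remain open.

1. For $L=2$, at which ratio $w_{\max}/w_{\min}$ does the exponent change from $3/4$ to $4/5$? We do not cover ratios between $r_0$ and $25$.
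2. What is the joint dependence on $L$, $\gamma_0$ and $\varepsilon$? Only Theorem 1 is sharp in $\gamma_0$, and Theorem 3 gives no explicit $L$.
3. What happens for other links, such as Thurstone's, for which (2) is not available?

## Appendix A: Proof of Lemma 2

Define
$$g(x,y)=t(x,y)-m(x)+m(y),\qquad u(x)=\mathbb E[t(x,x_1)m_1],\qquad h(x)=\mathbb E\,g(x,x_1)^2 .$$
Write $g_{ij}=g(x_i,x_j)$, $\sigma=\mathbb E m_1^2$ and $G=\mathbb E g_{12}^2$. The kernel $g$ is antisymmetric and has mean zero in each argument. Also $\mathbb Et_{12}=\mathbb Em_1=0$, and
$$e_1=g_{12}+g_{23}+g_{34}+g_{41}. \tag{A.1}$$
Direct expansion gives
$$\mathbb Eu_1=-\sigma,\qquad \mathbb E[g_{12}m_2\mid x_1]=u_1+\sigma,\qquad \mathbb E[g_{12}t_{12}]=G,\qquad h=q-m^2+2u+\sigma. \tag{A.2}$$
The function $m$ is strictly increasing and $t(x,\cdot)$ is decreasing. Since $u(x)$ is their covariance, $u\le0$.

Set
$$D=\mathbb E[g_{12}m_1^2m_2]=\operatorname{Cov}(u,m^2),\qquad B=\mathbb E[g_{12}q_1m_2]=\operatorname{Cov}(u,q),\qquad J=\mathbb E[g_{12}t_{12}^2m_1].$$

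*Two signs:* We have $g_{12}=\mathbb E[\tau\mid x_1,x_2]$, and $\tau$ is alternating. For every bounded $f$, therefore,
$$\mathbb E[g_{12}f(x_1,x_2)]=\frac16\,\mathbb E\Big[\tau\sum_{\pi\in S_3}\operatorname{sgn}(\pi)f(x_{\pi(1)},x_{\pi(2)})\Big]. \tag{A.3}$$
The integrand on the right is symmetric, and $\tau>0$ when $x_1>x_2>x_3$. Taking $f=t$ gives $G=V/3$. For $f=m_1^2m_2$ and $f=t_{12}^2m_1$, the alternating sums are
$$(m_1-m_2)(m_2-m_3)(m_1-m_3)\quad\text{and}\quad (t_{12}^2-t_{13}^2)(m_1-m_2)+(t_{23}^2-t_{13}^2)(m_2-m_3).$$
When $x_1>x_2>x_3$, the first is positive and the second is negative. Hence $D>0$ and $J<0$.

Each expectation below is computed by inserting (A.1) and integrating out variables that occur in only one factor.

*The cases $L=1,2$:* We have $D_1=D$. Moreover $\mathbb E[e_1b\,m_1m_2]=-D$ and $\mathbb E[e_1c\,m_1m_2]=0$, so $D_2=D$.

*The case $L=3$:* We have
$$\mathbb E[e_1a^2m_1]=J,\qquad \mathbb E[e_1c^2m_1]=B,\qquad \mathbb E[e_1ac\,m_1]=0-\operatorname{Var}u+\sigma G+D,$$
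where the last four terms follow the order in (A.1). By (A.2),
$$B-D=\operatorname{Cov}(u,h-2u)=\mathbb E[u_1h_1]+\sigma G-2\operatorname{Var}u .$$
Therefore $D_3=-J+\operatorname{Var}u-\mathbb E[u_1h_1]>0$.

*The case $L\ge4$:* The terms of (A.1) are orthogonal, so $A_2=4G>0$. Using $t_{12}=g_{12}+m_1-m_2$, we find
$$\begin{aligned}
\mathbb E[e_1a^3]&=\mathbb E[g_{12}^2t_{12}^2]+2J,\\
\mathbb E[e_1a^2b]=\mathbb E[e_1a^2d]&=-J+\mathbb E[g_{12}^2q_1]-B,\\
\mathbb E[e_1a^2c]&=2B+G\,\mathbb Eq_1 .
\end{aligned}$$
By rotational symmetry,
$$A_4/4=\mathbb E\big[g_{12}^2(3t_{12}^2-q_1-q_2)\big]+8J-G\,\mathbb Eq_1 .$$
To get $A_4<2A_2$, it suffices to show $3t_{12}^2-S\le2$, where $S=t_{13}^2+t_{23}^2$, and to average over $x_3$. This inequality is clear if $S\ge1$. Otherwise $|t_{13}t_{23}|\le1/2$, and (7) gives
$$1-t_{12}^2=\frac{(1-t_{13}^2)(1-t_{23}^2)}{(1-t_{13}t_{23})^2}\ge\frac49(1-S)\ge\frac{1-S}3 .$$

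*The quantities $C_\varphi$:* We have
$$\mathbb E[e_1a\varphi_1]=\mathbb E[h_1\varphi_1]-\operatorname{Cov}(u,\varphi),\qquad \mathbb E[e_1b\varphi_1]=\operatorname{Cov}(u,\varphi)+G\,\mathbb E\varphi_1 .$$
Hence
$$C_\varphi=\operatorname{Cov}(h-2u,\varphi)=\operatorname{Cov}(q-m^2,\varphi). \tag{A.4}$$
In particular, $C_q\le\rho^2G-2B$.

Apply (A.3) to $f=t(x_1,y)^2t(x_2,y')$, with $y,y'$ independent draws from $\mu$. This gives $B=\mathbb E[\tau^2\chi]/6$, where $\chi$ is the alternating sum divided by $\tau$. The numerator of that sum is divisible by $\prod_{i<j}(x_i-x_j)$, so $\chi$ is continuous for positive arguments. It is also scale invariant.

For $y=y'$, identity (7) gives $\chi=\prod_{i<j}(1-t(x_i,y)t(x_j,y))$. Thus $\chi=1$ when all five arguments coincide. If $w_{\max}/w_{\min}$ is close enough to $1$, then $\chi\ge1/2$ and $\rho^2\le1/4$. In that case $C_q\le G/4-G/2<0$. ∎

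## Appendix B: Proof of Lemma 3

For $\alpha\in\mathbb C^M$ and a skew-symmetric $M\times M$ matrix $K$, define
$$t_T(\alpha,K)=\sum_{\phi}\ \prod_{i}\alpha_{\phi(i)}\prod_{e=(i,j)\in T}K_{\phi(i)\phi(j)}^{r_e},$$
where $\phi$ ranges over all maps from the vertices of $T$ to $[M]$. This function is homogeneous in $\alpha$ and in $K$. For a probability vector $\alpha$ and $K(z)=(t(z_i,z_j))_{i,j}$, it is the density of $T$ under $\sum_i\alpha_i\delta_{z_i}$. We include the one-vertex tree, which has degree $0$ and density $\sum_i\alpha_i$.

Let $\mathcal V(j,L)$ be the span of these functions, over trees with at most $j$ edges and multiplicities at most $L$. Expanding $R_m$ and $R_q$ into trees makes them elements of $\mathcal V(4,2)$.

A *Cauchy block* is a matrix whose indices are split into two sides and carry distinct real numbers $y_i$. Its entries are $K_{ij}=1/(y_i-y_j)$ across the sides and $0$ within each side. Let $\mathcal N(j,L)$ consist of the elements of $\mathcal V(j,L)$ that vanish on every Cauchy block, for every $\alpha$.

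**Lemma 4.** *$\mathcal N(5,1)=\mathcal N(3,3)=\mathcal N(2,L)=\{0\}$, and $\mathcal N(4,2)$ is spanned by $R_m$ and $R_q$.*

*Proof:* See Appendix C. ∎

Choose a set $\mathcal T$ of trees that gives a basis of $\mathcal V(k-1,L)/\mathcal N(k-1,L)$. It contains the one-vertex tree. Let $\mathcal B(z)\subset\mathbb C^M$ be the set of $\alpha$ at which the map
$$\alpha\mapsto\big(t_T(\alpha,K(z))\big)_{T\in\mathcal T}$$
has a Jacobian of rank less than $|\mathcal T|$. By homogeneity, $\mathcal B(z)$ is an algebraic cone.

**Lemma 5.** *There are arbitrarily large $M$ such that $\dim\mathcal B(z)\le M-3$ for a dense set of $z\in I^M$.*

*Proof:* By Euler's identity, the vector $((|T|+1)t_T)_{T\in\mathcal T}$ is a combination of the columns of the Jacobian. By the choice of $\mathcal T$, these vectors span $\mathbb C^{\mathcal T}$ as the Cauchy block and $\alpha$ vary.

Trees are connected, so their densities add over direct sums. Hence some direct sum $(\alpha^*,K^*)$ of Cauchy blocks has a Jacobian of full rank. Adding more blocks preserves this property. Put
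$$K_0=K^*\oplus K^*\oplus K^*,\qquad \Lambda=\{(s_1\alpha^*,s_2\alpha^*,s_3\alpha^*):s_1,s_2,s_3\in\mathbb C\}.$$
For $K_0$, the rank is full at every nonzero point of $\Lambda$.

For an index $i$ in the $j$th block of $K_0$, set $z_i=\pm j(1+2\delta y_i)$, with the sign given by its side. Then $\delta K(z)\to K_0$ as $\delta\to0$. By homogeneity and the compactness of the unit sphere of $\Lambda$, we get $\Lambda\cap\mathcal B(z)\subseteq\{0\}$ for small $\delta\ne0$.

This $z$ has negative coordinates. However, projection along the projective space $\mathbb P(\Lambda)$ is a closed map. So the set of $z$ for which the inclusion fails is Zariski closed in $\{z:z_i+z_j\neq0\text{ for all }i,j\}$. It is a proper subset, and thus the inclusion holds on a dense subset of $I^M$.

Finally, an algebraic cone of dimension at least $M-2$ meets every three-dimensional subspace in a nonzero point. ∎

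*The cases other than $(2,5)$:* Some finitely supported distribution has $V>\kappa$. By Lemma 5, a small perturbation of it has the form $\mu_1=\sum_i\alpha_i\delta_{z_i}$, with positive weights, $\alpha\notin\mathcal B(z)$ and $V(\mu_1)>\kappa$.

The implicit function theorem gives smooth real weights $\alpha(s)$ that satisfy (5) for all $T\in\mathcal T$. The one-vertex tree keeps the total mass equal to one. By Lemma 4, every tree in question is a combination of members of $\mathcal T$ of the same degree. So (5) holds for all of them.

*The case $(2,5)$:* Suppose that $\mu_1$ can be chosen as above with the further property $C_m=C_q=0$. Construct $\mu_s$ in the same way. Then (5) holds for all trees with at most three edges, because $\mathcal N(4,2)$ involves only four-edge trees. Hence $C_m$ and $C_q$ stay zero along the curve, and by (4) so do $R_m$ and $R_q$. Lemma 4 now gives (5) for all four-edge trees as well.

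To find such a $\mu_1$, take three points $(z_1,z_2,z_3)=(25x,5x,x)$ in the interior of $I$, with weights $\alpha_1,\alpha_2,\alpha_3$. Then $t(z_1,z_2)=t(z_2,z_3)=2/3$ and $t(z_1,z_3)=12/13$. At these points $\tau$ equals $\tau_0=16/39$.

We have $g(z_1,z_2)=\alpha_3\tau_0$, and cyclically, so $\alpha_ih(z_i)=\tau_0^2\alpha_1\alpha_2\alpha_3(1-\alpha_i)$. Since $\mathbb E[u_1m_1]=0$ by antisymmetry, (A.4) gives
$$C_m=\tau_0^2\alpha_1\alpha_2\alpha_3\sum_im(z_i)=\tau_0^2\alpha_1\alpha_2\alpha_3\Big(\frac23+\frac{12}{13}\Big)(\alpha_3-\alpha_1).$$
On the line $\alpha_1=\alpha_3=\theta$, it gives
$$C_q=2\theta(1-2\theta)\,\Delta\,\big(\Delta-m(z_1)^2\big),\qquad \Delta=q(z_1)-q(z_2)=\frac49\Big(1-\frac{352}{169}\theta\Big).$$
Thus $(C_m,C_q)$ vanishes at $\theta=169/352$, and its Jacobian in the two free weights is invertible there. At this point $V=6\theta^2(1-2\theta)\tau_0^2>0.009$.

Add $M-3$ further points with small positive weights, and perturb $z$ into the dense set of Lemma 5. By the implicit function theorem, the positive probability vectors with $C_m=C_q=0$ and $V>\kappa$ contain a manifold of dimension $M-3$. The cone over this manifold has real dimension $M-2$. The real points of $\mathcal B(z)$ have dimension at most $M-3$. So one of these vectors lies outside $\mathcal B(z)$, and it defines $\mu_1$. ∎

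## Appendix C: Proof of Lemma 4

Let $\Phi\in\mathcal N(j,L)$. By homogeneity in $\alpha$, we may assume that all its trees have $v$ vertices. The case $v=1$ is trivial.

Let $\Psi$ be the coefficient of $\alpha_1\cdots\alpha_v$ in $\Phi$, for a general $v\times v$ skew-symmetric matrix. The polynomial $\Psi$ is invariant under relabelling, and its monomials are supported on spanning trees of $[v]$. It determines $\Phi$, since $v!\,\Phi$ is the $\alpha$-weighted sum of $\Psi$ over all $v$-tuples of indices.

Let $\Psi_r$ be the part of $\Psi$ supported on a fixed complete bipartite graph with sides of sizes $r$ and $v-r$. Trees are bipartite, so the $\Psi_r$ with $r\le v/2$ determine $\Psi$. Each $\Psi_r$ vanishes under the substitution $K_{ij}=1/(y_i-y_j)$.

*Case 1: $r=1$.* The functions $1/(y_1-y_j)$ are algebraically independent, so $\Psi_1=0$. This proves $\mathcal N(2,L)=\{0\}$.

*Case 2: $v=4$, $r=2$, $L\le3$.* Use the sides $\{1,3\}$ and $\{2,4\}$, and write $(a,b,c,d)=(K_{12},K_{23},K_{34},K_{41})$. The substitution covers a Zariski dense subset of the irreducible hypersurface $e_3=0$. So $\Psi_2=e_3Q$, where $Q=\sum_\nu Q_\nu\mathbf a^\nu$ has degree at most two in each variable.

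No monomial of $\Psi_2$ is divisible by $abcd$. This means that $\sum_{i=1}^4Q_{\nu+\mathbf 1_i}=0$ for every $\nu$, where $\mathbf 1_i$ is the $i$th unit vector. Equivalently, $P=\sum_\nu Q_\nu\mathbf a^\nu/\nu!$ is invariant under translation along $(1,1,1,1)$.

Relabelling shows that $P$ is invariant under cyclic rotation of its variables. It also shows that $P$ changes sign under
$$(a,b,c,d)\mapsto(-d,-c,-b,-a),$$
because this map preserves $\Psi_2$ and negates $e_3$.

On the hyperplane $a+d=b+c$, this map is a translation along $(1,1,1,1)$. So $P$ vanishes there. By rotation it also vanishes on $a+b=c+d$. The degree bound makes $P$ a constant multiple of $(a+d-b-c)(a+b-c-d)$. That product changes sign under rotation, so $P=0$. This proves $\mathcal N(3,3)=\{0\}$.

*Case 3: $v\ge5$, $r=2$, $L\le2$.* Let the small side be $\{1,2\}$, and put $\xi_l=K_{1l}$ and $\zeta_l=K_{2l}$ for $l\ge3$. In a spanning tree, exactly one vertex $l$ is joined to both $1$ and $2$.

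Use the symbols $U_i$, $W_j$ and $H_{ij}$ for the factors $\xi_l^i$, $\zeta_l^j$ and $\xi_l^i\zeta_l^j$. A product of symbols stands for the sum over all assignments of distinct vertices $l$ to its factors. Then
$$\Psi_2=\sum_{1\le i,j\le L}H_{ij}\,P_{ij}(U,W),$$
where each $P_{ij}$ is homogeneous of degree $v-3$.

After substitution, $\xi_l\zeta_l=\omega(\xi_l-\zeta_l)$ with $\omega=1/(y_2-y_1)$. Writing $E=U_1-W_1$, we obtain
$$H_{11}=\omega E,\quad H_{21}=\omega U_2-\omega^2E,\quad H_{12}=-\omega W_2+\omega^2E,\quad H_{22}=\omega^2(U_2+W_2)-2\omega^3E .$$
The positive powers of $\xi_l$ and $\zeta_l$ are linearly independent functions of $y_l$. Hence $\sum H_{ij}P_{ij}=0$ holds as a polynomial identity in $U$, $W$ and $\omega$.

For $L=1$ this forces $P_{11}=0$. For $L=2$, comparing the coefficients of $\omega^3$, $\omega^2$ and $\omega$ gives
$$P_{22}=0,\qquad P_{12}=P_{21}=E\,P',\qquad P_{11}=-(U_2-W_2)P'$$
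for some $P'$ of degree $v-4$. Symmetry between the vertices $1$ and $2$ makes $P'$ odd under $U\leftrightarrow W$. For $v=5$, it therefore lies in the span of $U_1-W_1$ and $U_2-W_2$. Hence $\dim\mathcal N(4,2)\le2$.

Both $R_m$ and $R_q$ lie in $\mathcal N(4,2)$, because $e_3$ vanishes on any four indices of a Cauchy block. Indeed, if the sides alternate, the reciprocals of the four entries sum to zero. Otherwise at least two entries are zero.

Neither $R_\varphi$ is the zero element. The term $a^2bd\,\varphi_1$ gives its only tree with a vertex of degree three whose long leg starts with a double edge. The sides of that tree have different sizes, so its labelled copies do not cancel. Since $R_m$ and $R_q$ have different degrees, they span $\mathcal N(4,2)$.

*Case 4: $v=6$, $r=3$, $L=1$.* Three trees on six vertices have equal sides: the path, the double star, and the spider with legs of lengths $1,2,2$. Orient all five edges from one side to the other. The first two trees have an automorphism that exchanges the sides, so their densities vanish for every skew-symmetric matrix.

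The spider has degrees $(3,1,1)$ on one side and $(1,2,2)$ on the other. Take $\{1,2,3\}$ as a side, multiply the substituted $\Psi_3$ by $y_2y_3$, and let $y_2,y_3\to\infty$. Only the copies centred at $1$ survive. They all contribute $\prod_{l=4}^6(y_1-y_l)^{-1}$ with the same sign, so the coefficient of the spider is zero. Together with Cases 1–3, this proves $\mathcal N(5,1)=\{0\}$. ∎

## References

[1] C. Suh, V. Y. F. Tan, and R. Zhao, "Adversarial top-$K$ ranking," arXiv:1602.04567, 2016.

[2] X. Chen, P. N. Bennett, K. Collins-Thompson, and E. Horvitz, "Pairwise ranking aggregation in a crowdsourced setting," in *Proc. WSDM*, 2013.

[3] P. Jain and S. Oh, "Learning mixtures of discrete product distributions using spectral decompositions," in *Proc. COLT*, 2014.

[4] M. Jerdee and M. E. J. Newman, "Luck, skill, and depth of competition in games and social hierarchies," arXiv:2312.04711, 2023.

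[5] A. Makur and J. Singh, "Minimax hypothesis testing for the Bradley–Terry–Luce model," *IEEE Trans. Inf. Theory*, vol. 71, 2025.

[6] R. Diel, S. Le Corff, and M. Lerasle, "Learning the distribution of latent variables in paired comparison models with round-robin scheduling," arXiv:1707.01365, 2017.

[7] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," in *Proc. NeurIPS*, 2018.

[8] P. J. Bickel, A. Chen, and E. Levina, "The method of moments and degree distributions for network models," *Ann. Statist.*, vol. 39, 2011.

[9] J. Liu, D. Qiao, Y. Zhang, and X. Chen, "Pair-dependent judge errors change the minimax rate of semantic entropy," arXiv:2610.39196, 2026.

[10] S. Bonhomme and K. Dano, "Functional differencing in networks," arXiv:2307.11484, 2023.

[11] J. M. Klusowski and Y. Wu, "Estimating the number of connected components in a graph via subgraph sampling," arXiv:1801.04339, 2018.

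[12] P. Erdős, L. Lovász, and J. Spencer, "Strong independence of graphcopy functions," in *Graph Theory and Related Topics*, Academic Press, 1979.

[13] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*, Springer, 2017.

[14] M. Brion and M. Vergne, "Arrangement of hyperplanes I: Rational functions and Jeffrey–Kirwan residue," *Ann. Sci. École Norm. Sup.*, vol. 32, 1999.

[15] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.
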